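# Impossibility Theorems for Weak Independence of Approximate Clones

Claude

*Autonomous unpublished manuscript*

## Abstract

Two candidates are approximate clones if almost all voters rank them next to each other. A voting rule is weakly independent of approximate clones if at least one member of each such pair can withdraw without affecting the outcome. Delemazure (2026) showed that IRV, Ranked Pairs and Schulze fail this axiom with four candidates at every positive tolerance, and asked whether any sensible rule satisfies it.

We extend his theorem to every anonymous and neutral rule whose ties are asymptotically rare. At every positive tolerance, such a rule fails the axiom on a positive limiting proportion of the anonymous four-candidate profiles, in elections that involve no ties. We also give two impossibilities that allow frequent ties and use three or four candidates. An anonymous and neutral rule that follows the majority between two candidates fails on a pair at most eight swaps away from being perfect clones, for every number $n\ge 11$ of voters. A Condorcet rule, anonymous and neutral or not, fails on a pair at most two swaps away, for every odd $n\ge3$. Finally, on any fixed set of $m$ candidates, we construct a non-neutral rule that is anonymous, resolute, follows the majority between two candidates, and satisfies the axiom with tolerance $1/(4m^2)$.

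## 1 Introduction

Two similar candidates can divide their supporters and hand the election to a third. Tideman (1987) formalized protection against this effect as *independence of clones*: when all voters rank some candidates consecutively, it should not matter how many of them run. Instant Runoff Voting (IRV), Ranked Pairs and Schulze's rule are the standard rules offering this protection. The axiom is silent, however, as soon as one voter puts another candidate between the clones.

Delemazure (2026) therefore considered pairs that are separated by only a small fraction of the voters. If *either* member of such a pair must be removable, then no rule that follows the majority between two candidates qualifies (his Theorem 4.2). His *weak* axiom asks only that *one* of the two be removable. He proved that IRV, Ranked Pairs and Schulze still fail it with four candidates (his Theorem 4.4), although they satisfy it with three candidates when the winner is unique and the tolerance is at most $1/3$ (his Theorem 4.5).

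His four-candidate counterexamples depend on how the three rules operate, and he left open whether some other sensible rule does better. We show that the failure already follows from treating voters equally, treating candidates equally, and usually naming a single winner.

### 1.1 Our contributions

Sections 2 and 3 give the definitions and two lemmas. Section 4 contains four results.

- **Rules with rare ties (Theorem 4.1, Corollary 4.2).** At every positive tolerance, every anonymous and neutral rule with asymptotically rare ties fails the weak axiom with four candidates. The failures involve unique winners only, so tie-breaking cannot repair them. In large electorates, their proportion among anonymous profiles is bounded below by a positive constant that depends only on the tolerance. No majority, Pareto or monotonicity condition is assumed.
- **A constant number of swaps (Theorem 4.3).** For anonymous and neutral rules that follow the majority between two candidates, a failure occurs within six swaps of perfect clones for odd $n\ge9$, and within eight swaps for even $n\ge12$.
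- **Condorcet rules (Theorem 4.4).** For odd $n\ge3$, every Condorcet rule fails within two swaps of perfect clones. This result and the previous one use three or four candidates, and their failures may involve ties.
- **A rule without neutrality (Theorem 4.5).** On a fixed set of $m$ candidates, tolerance $1/(4m^2)$ is achieved by an anonymous and resolute rule that follows the majority between two candidates.

### 1.2 Related Work

The closest work is that of Delemazure (2026), from whom we take the axiom and both measures of approximation. Our profiles also share a feature with some of his: large opposed groups of voters nearly cancel, and a few other voters decide the outcome. Janeczko et al. (2024) and Faliszewski et al. (2025) study the complexity of finding imperfect clones. Procaccia et al. (2025) study robustness to approximate clones in reward learning, and Berker et al. (2025) compare axioms for perfect clones.

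Other impossibility theorems set axioms on candidate removal against the avoidance of ties. Holliday et al. (2022) do so for weakenings of expansion consistency. Holliday (2026) shows that independence of perfect clones, the Condorcet winner criterion, positive involvement and resolvability are incompatible. Neither result concerns approximate clones.

We borrow several techniques. Using Ramsey's theorem to make a procedure depend only on the relative order of its inputs is familiar from Yao (1981) and Naor and Stockmeyer (1995). Lemma 3.4 adjusts pairwise counts one at a time, in the spirit of McGarvey (1953), and is related to the decomposition of ranking marginals of Clémençon et al. (2014). Our positive result considers all permitted elimination orders, as parallel-universe tie-breaking does (Conitzer et al., 2009).

## 2 Preliminaries

Fix a set $C$ of at least four potential candidates. A *profile* $P$ gives each of $n$ voters a strict ranking of the same finite non-empty subset of $C$. We abbreviate $x\succ y\succ z$ to $xyz$, and write $n_{xy}$ for the number of voters preferring $x$ to $y$. The *margin* of $x$ over $y$ is $n_{xy}-n_{yx}$. Deleting $x$ from all rankings gives $P_{-x}$.

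A *voting rule* $f$ selects a non-empty set $f(P)$ of the candidates in $P$. The profile is *tied* if $|f(P)|>1$, and $f$ is *resolute* if no profile is tied. The rule is

- *anonymous* if permuting the voters does not change the outcome;
- *neutral* if renaming the candidates, by any bijection between subsets of $C$, renames the winners accordingly;
- *majoritarian on pairs* if, with two candidates, a candidate with positive margin is the unique winner;
- a *Condorcet rule* if a candidate with positive margin over all others is always the unique winner.

An *anonymous profile* is the vector recording how many voters submit each ranking. All proportions of profiles below refer to these vectors, for a fixed candidate set and a fixed $n$.

**Definition 2.1.** An anonymous and neutral rule has *rare ties* if, for three candidates and for four candidates, the proportion of tied profiles tends to $0$ as $n\to\infty$.

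IRV, Ranked Pairs, Schulze, Plurality and Borda have rare ties, because their tied profiles lie in finitely many hyperplanes through the origin.

## 3 Approximate Clones

The next two definitions are due to Delemazure (2026). A voter *separates* $x$ and $y$ if she ranks some candidate between them.

**Definition 3.1.** Candidates $x$ and $y$ are *$\alpha$-deletion clones* if at most $\alpha n$ voters separate them. They are *$\beta$-swap clones* if the number of candidates between them, summed over all voters, is at most $\beta n$. We call this sum the *number of swaps* of the pair.

**Definition 3.2.** The pair $\{x,y\}$ is a *violation* in $P$ if neither $P'=P_{-x}$ nor $P'=P_{-y}$ satisfies both of the following:

1. $f(P)\setminus\{x,y\}=f(P')\setminus\{x,y\}$;
2. $f(P)$ meets $\{x,y\}$ if and only if $f(P')$ does.

A rule is *weakly independent* of $\alpha$-deletion clones (or of $\beta$-swap clones) if no such pair is ever a violation.

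We call a violation *strict* if none of $P$, $P_{-x}$, $P_{-y}$ is tied. Any $\beta$-swap clones are also $\beta$-deletion clones. Thus negative results for swaps carry over to deletions, and positive results for deletions carry over to swaps.

Our negative results use profiles with two disjoint pairs of approximate clones. For a three-candidate profile $Q$ and one of its candidates $c$, put
$$
s(Q;c)=1 \ \text{ if } f(Q)=\{c\},\qquad s(Q;c)=0\ \text{ if } c\notin f(Q).
$$
Otherwise $s(Q;c)$ is undefined.

**Lemma 3.3.** *Let $P$ be a profile on $\{x,y,z,w\}$. If the values*
$$
s(P_{-w};z),\quad s(P_{-z};w),\quad s(P_{-x};y),\quad s(P_{-y};x)
$$
*are all defined and equal, then $\{x,y\}$ or $\{z,w\}$ is a violation in $P$.*

*Proof.* Suppose that neither is. If the common value is $1$, condition (1) for $\{x,y\}$ excludes $z$ and $w$ from $f(P)$, and condition (1) for $\{z,w\}$ excludes $x$ and $y$. If it is $0$, condition (2) for each pair excludes that pair. Either way $f(P)$ is empty. ∎

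We write $P[p,q;r]$ for the restriction of $P$ to $\{p,q,r\}$ with $p,q,r$ renamed $x,y,z$, respectively. For a profile $Q$ on $\{x,y,z\}$, let $s(Q)=s(Q;z)$. If $f$ is neutral, the four values in Lemma 3.3 are the values of $s$ at
$$
P[x,y;z],\quad P[y,x;w],\quad P[z,w;y],\quad P[w,z;x].
$$

The second lemma builds four-candidate profiles with prescribed restrictions. Restrictions and pairwise counts extend linearly to real vectors indexed by rankings. Distances between vectors are in the maximum norm.

Consider a vector on $\{x,y,z\}$ with total $n$. Put $(a,b,c)=(n_{xz},n_{zy},n_{xy})$, and let $u$ and $e$ be its entries at $xyz$ and $yzx$. Its other entries are
$$
\begin{aligned}
xzy&:\ a+b+e-n, & yxz&:\ n-b-e-u,\\
zxy&:\ n+c-a-b-e-u,\qquad & zyx&:\ b-c+u.
\end{aligned}\tag{$*$}
$$
Conversely, any integers $n,a,b,c,u,e$ define such an integer vector.

Four vectors, one on each triple of $\{x,y,z,w\}$, are *compatible* if any two have the same restriction to their common pair. A *lift* of them is an integer vector on $\{x,y,z,w\}$ with these four restrictions.

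**Lemma 3.4.** *There is an absolute constant $K\ge1$ with the following property. Let $E$ be a real vector on $\{x,y,z,w\}$ and let $t\ge1$. Any four compatible integer vectors, each within distance $t$ of the corresponding restriction of $E$, have at least $t^9$ lifts within distance $Kt$ of $E$.*

*Proof.* Let $\Lambda$ be the group of compatible quadruples of integer vectors. By $(*)$ we have $\Lambda\cong\mathbb Z^{15}$, the coordinates being the total, six pairwise counts, and two entries for each triple.

We claim that the restriction map $\rho:\mathbb Z^{24}\to\Lambda$ is onto. A multiple of one ranking gives any desired total. The difference of two rankings related by an adjacent swap changes the counts of only one pair, so we can also match all pairwise counts. The remaining discrepancy on each triple is a vector whose pairwise counts all vanish. Append the fourth candidate at the bottom of each of its rankings. The resulting vector corrects that triple. Its restrictions to the other three triples are zero, since their entries are zero or are pairwise counts of the discrepancy. This proves the claim.

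As $\Lambda$ is free, $\rho$ has an additive right inverse $L$, and its kernel has a basis $v_1,\dots,v_9$. Let $Q$ be the given quadruple, and round $E$ to an integer vector $X$. Then $\|Q-\rho X\|\le t+4$. The vectors
$$
X+L(Q-\rho X)+\sum_{i=1}^9 b_iv_i,\qquad b_i\in\{0,\dots,\lfloor t\rfloor\},
$$
are distinct lifts of $Q$. Their distance from $E$ is at most an absolute constant times $t$. ∎

## 4 Weak Independence of Approximate Clones

### 4.1 Anonymous and neutral rules

Our main theorem says that an anonymous and neutral rule must have either many ties or many strict violations.

**Theorem 4.1.** *For every $\beta>0$ there are $\delta>0$ and $N$ such that, for every anonymous and neutral rule and every $n\ge N$, at least one of the following holds:*

- *a proportion at least $\delta$ of the three-candidate profiles are tied;*
- *a proportion at least $\delta$ of the four-candidate profiles are tied or contain a strict violation by $\beta$-swap clones.*

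The proof builds a family of profiles on which the axiom is contradictory. The family is random, and its size does not depend on $n$, so it can avoid any small set of exceptional profiles.

*Proof.* Assume $\beta\le1$ and put $\eta=\beta/2$. Choose an integer $N$ with $6K/N\le\eta/24$. Let $\Theta=\{0,1/N,\dots,1\}$ and $h=n/N\ge1$. By Ramsey's theorem (1930), there is an $R$ such that every colouring of the triples of $\{1,\dots,R\}$ with $2^{12(N+1)}$ colours has a six-element set whose triples all have the same colour. Both $N$ and $R$ depend only on $\beta$.

Call a profile *bad* if it is of a kind counted in the theorem. Suppose that both proportions are below $\delta$, where $\delta$ is fixed in Step 4.

**Step 1: reference vectors.** For $\theta\in[0,1]$, consider the distribution giving probability $\theta/2$ to each of $xyz,zyx$ and $(1-\theta)/2$ to each of $yxz,zxy$. Multiply it by $(1-\eta)n$ and add $\eta n/6$ to all six entries. Call the result $D(\theta)$. Its total is $n$ and all its pairwise counts are $n/2$. Apart from the added constant, $y$ is always in the middle in $D(1)$, and $x$ is always in the middle in $D(0)$. In particular, $D(1)[y,z;x]=D(0)$.

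Next, start from the ranking $xywz$. Independently swap $x,y$ with probability $1-\theta$, swap $w,z$ with probability $1-\varphi$, and reverse the whole ranking with probability $1/2$. Multiply this distribution by $(1-\eta)n$ and add $\eta n/24$ to all entries. Call the result $E(\theta,\varphi)$.

Every integer vector with total $n$ within distance $6Kh\le\eta n/24$ of $E(\theta,\varphi)$ is non-negative, and hence is a profile. In it, each of the twelve rankings separating $x$ and $y$ occurs at most $\eta n/12$ times and needs at most two swaps. So $\{x,y\}$ is a pair of $\beta$-swap clones, and likewise $\{z,w\}$.

**Step 2: random three-candidate profiles.** Draw $a_1,\dots,a_R$ independently and uniformly from the integers within distance $h$ of $n/2$. There are at least $h$ such integers.

For distinct indices $i,j,l$ and $\theta\in\Theta$, draw two profiles. Each is uniform among the $n$-voter profiles within distance $5h$ of $D(\theta)$ that have the following pairwise counts:
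$$
\begin{aligned}
A(i,j,l;\theta)&:\quad n_{xz}=a_i,\quad n_{zy}=a_j,\quad n_{xy}=a_l,\\
B(i,j,l;\theta)&:\quad n_{xz}=a_i,\quad n_{zy}=a_j,\quad n_{yx}=a_l.
\end{aligned}
$$
Each draw has at least $h^2$ options. Indeed, in $(*)$ we may take any integers $u,e$ within distance $h$ of their values in $D(\theta)$, and all entries are non-negative because $5h\le\eta n/6$.

Given $a_1,\dots,a_R$, we make these draws independently, except that we set
$$
B(l,i,j;0)=B(i,j,l;1)[y,z;x]. \tag{$**$}
$$
The right-hand side has the distribution prescribed for the left-hand side, by Step 1.

**Step 3: frames.** For every six distinct indices $(i,j,k,l,p,q)$, we define quadruples called *frames*, by prescribing the restrictions of a profile $P$.

There is a frame of type I for all $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le1/N$:
$$
\begin{aligned}
P[x,y;z]&=A(i,j,p;\theta), & P[y,x;w]&=B(k,l,p;1-\theta'),\\
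P[z,w;y]&=A(j,k,q;\theta),\qquad & P[w,z;x]&=B(l,i,q;1-\theta').
\end{aligned}
$$
It is compatible, with
$$
(n_{xz},n_{zy},n_{yw},n_{wx},n_{xy},n_{zw})=(a_i,a_j,a_k,a_l,a_p,a_q).
$$
Its members are within distance $6h$ of the restrictions of $E(\theta,\theta)$.

There is also one frame of type II:
$$
\begin{aligned}
P[x,z;y]&=A(i,j,p;0), & P[x,w;y]&=A(i,q,l;0),\\
P[x,w;z]&=A(p,k,l;1),\qquad & P[y,w;z]&=A(j,k,q;1).
\end{aligned}
$$
It is compatible, with
$$
(n_{xy},n_{yz},n_{zw},n_{xw},n_{xz},n_{yw})=(a_i,a_j,a_k,a_l,a_p,a_q).
$$
Its members are within distance $6h$ of the restrictions of $E(0,1)$, whose main part consists of $yxwz$ and its reverse.

By Lemma 3.4, every possible value of a frame has at least $h^9$ lifts within distance $6Kh$ of its reference vector. Call these its *close lifts*.

**Step 4: avoiding bad profiles.** Each profile drawn in Step 2 takes any given value with probability at most $h^{-5}$. There are at most $\delta(n+1)^5$ bad three-candidate profiles, so it is bad with probability at most $\delta(2N)^5$.

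A frame involves six independent pairwise counts. Its four members have different index sets, so they are conditionally independent. Hence the frame takes any given value with probability at most $h^{-14}$. Different values have disjoint sets of lifts, so at most $\delta(n+1)^{23}/h^9$ values have only bad close lifts. The frame takes such a value with probability at most $\delta(2N)^{23}$.

The number of drawn profiles and frames depends only on $\beta$. Choose $\delta$ so that the sum of these probabilities is below $1$. We can then fix an outcome in which no drawn profile is tied and every frame has a close lift that is not bad. In such a lift, neither $\{x,y\}$ nor $\{z,w\}$ is a violation, since it would be a strict violation by $\beta$-swap clones.

**Step 5: the contradiction.** Colour each triple of indices by the values of $s$ on its $A$- and $B$-profiles, listed over its six orderings and all $\theta\in\Theta$. Take six indices whose triples have the same colour, and call them $1,\dots,6$ in increasing order.

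On these indices, $s(A(i,j,l;\theta))$ depends only on $\theta$ and the relative order of $i,j,l$. For example, we write $A_{231}(\theta)$ for its value when $l<i<j$. We use the same notation for $B$.

Apply Lemma 3.3 to the frames of type I with indices $(1,2,4,3,5,6)$ and $(3,4,6,5,1,2)$. For $|\theta-\theta'|\le1/N$, these give, respectively,
$$
A_{123}(\theta)\ne B_{213}(1-\theta'),\qquad A_{231}(\theta)\ne B_{321}(1-\theta').
$$
All values are $0$ or $1$. Thus $A_{123}$ is constant and $B_{213}$ is the opposite constant, and the same holds for $A_{231}$ and $B_{321}$.

By $(**)$, we cannot have $B_{213}(1)=B_{321}(0)=1$, since both $z$ and $x$ would then be the unique winner of $B(2,1,3;1)$. Therefore $A_{123}\equiv1$ or $A_{231}\equiv1$.

In the first case, take the frame of type II with indices $(1,2,4,6,3,5)$. Its index triples $(1,2,3)$, $(1,5,6)$, $(3,4,6)$, $(2,4,5)$ all have order $123$. In the second case, take the one with indices $(3,5,6,1,2,4)$. Its triples $(3,5,2)$, $(3,4,1)$, $(2,6,1)$, $(5,6,4)$ all have order $231$. In both cases, the chosen lift $P$ satisfies
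$$
f(P_{-w})=f(P_{-z})=\{y\},\qquad f(P_{-y})=f(P_{-x})=\{z\}.
$$
Condition (2) for $\{z,w\}$ gives $z\notin f(P)$, whereas condition (1) for $\{x,y\}$ gives $z\in f(P)$. ∎

**Corollary 4.2.** *Let $f$ be anonymous and neutral with rare ties, and let $\beta>0$.*

*(a) For all large $n$, a proportion at least $\delta/2$ of the four-candidate profiles contain a strict violation by $\beta$-swap clones, where $\delta>0$ depends only on $\beta$.*

*(b) No rule $g$ with $g(P)\subseteq f(P)$ for all $P$ is weakly independent of $\beta$-swap clones or of $\beta$-deletion clones.*

*(c) If deleting a candidate ranked last by all voters never changes the outcome of $f$, then strict violations by $\beta$-swap clones exist with exactly $m$ candidates, for every finite $m$ with $4\le m\le|C|$.*

*Proof.* For large $n$, both proportions of tied profiles are below $\delta/2$, so Theorem 4.1 gives (a). The rules $f$ and $g$ agree on the three profiles involved in a strict violation, which gives (b). For (c), append $m-4$ candidates in a fixed order at the bottom of all rankings. ∎

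IRV, Ranked Pairs and Schulze satisfy these hypotheses, so the corollary contains Theorem 4.4 of Delemazure (2026).

None of the three main hypotheses can be omitted. A dictatorship lacks only anonymity. Electing the first available candidate on a fixed list lacks only neutrality. Electing all candidates lacks only rare ties. Each of these rules is weakly independent at every tolerance.

### 4.2 A constant number of swaps

We now allow frequent ties, and assume only that one close two-candidate election has a unique winner.

**Theorem 4.3.** *Let $r\ge1$ and $n\ge3r+6$ with $n\equiv r\pmod 2$. Let $f$ be anonymous and neutral, and suppose that the two-candidate profile with $n$ voters and margin $r$ is not tied. Then some $n$-voter profile with three or four candidates contains a violation by a pair with at most $2r+2$ separating voters and at most $2r+4$ swaps.*

*In particular, if $f$ is anonymous, neutral and majoritarian on pairs, six swaps suffice for odd $n\ge9$, and eight suffice for even $n\ge12$.*

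*Proof.* We may assume that the candidate with margin $+r$ wins the two-candidate election. Otherwise, compose $f$ with the reversal of all rankings, which does not affect separations or swaps.

Suppose there is no violation as stated. Write $n=2k+r+2$, so that $k\ge r+2$. Put $g=\lfloor r/2\rfloor$ and $g'=\lceil r/2\rceil$. For $0\le u,v\le k$, let $T(u,v)$ be the profile
$$
r+1:\ xzy,\qquad 1:\ yzx,\qquad u:\ xyz,\qquad k-u:\ yxz,\qquad v:\ zxy,\qquad k-v:\ zyx.
$$
Here $x$ beats $z$ and $z$ beats $y$, each by margin $r$. The pair $\{x,y\}$ has $r+2$ swaps, so it is not a violation. Hence either $z$ loses or $z$ is the unique winner, and $s(T(u,v))$ is defined. Put
$$
t_u=s(T(u,k-u)),\qquad d_j=s(T(k-r-j,j)).
$$

We claim that $t_u\ne d_j$ whenever $1\le j\le k-r-1$ and $u\in\{j+g,j+g+1\}$. Consider the following $n$-voter profile $P$, where the order inside each pair of braces will be chosen separately for each voter.

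| Number of voters | Rankings |
|---|---|
| $g'$ each | $xzyw$, $\ ywxz$ |
| $g$ each | $zywx$, $\ wxzy$ |
| $1$ each | $z\{x,y\}w$, $\ w\{x,y\}z$, $\ x\{z,w\}y$, $\ y\{z,w\}x$ |
| $k-g'-1$ | $\{x,y\}\{z,w\}$ |
| $k-g-1$ | $\{z,w\}\{x,y\}$ |

Each of $\{x,y\}$ and $\{z,w\}$ has $2r+2$ separating voters and $2r+4$ swaps.

Let $p$ and $q$ count the voters preferring $x$ to $y$ in the fourth and fifth rows. Let $e,e'\in\{0,1\}$ indicate this preference for the voters $z\{x,y\}w$ and $w\{x,y\}z$, respectively. Then
$$
P[x,y;z]=T(p+e',\,q+e),\qquad P[y,x;w]=T(k-g'-p-e,\ k-g-q-e').
$$
Choose $p=j+g$, $q=k-u$, $e=0$ and $e'=u-j-g$. These values satisfy $0\le p\le k-g'-1$ and $0\le q\le k-g-1$. They give the profiles $T(u,k-u)$ and $T(k-r-j,j)$.

Renaming $z,w,y,x$ as $x,y,z,w$ turns the table into the same table with $g$ and $g'$ exchanged. Hence $P[z,w;y]$ and $P[w,z;x]$ are given by the same formulas with $g,g'$ exchanged, in terms of new parameters that describe the braces $\{z,w\}$. Choose these as
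$$
p=j+g,\qquad q=k-u-g'+g,\qquad e=g'-g,\qquad e'=u-j-g.
$$
They satisfy $0\le p\le k-g-1$ and $0\le q\le k-g'-1$, and again give $T(u,k-u)$ and $T(k-r-j,j)$. Lemma 3.3 now proves the claim.

Consecutive values $d_j,d_{j+1}$ both differ from $t_{j+g+1}$, so $d_1=\dots=d_{k-r-1}$. The last of these differs from $t_{k-g'}$. In $T(k-g',g')$, candidate $x$ beats both $y$ and $z$ by margin $r$, and the pair $\{y,z\}$ has only $2g'$ swaps. So $x$ is the unique winner, and $t_{k-g'}=0$. It follows that $d_1=d_{k-r-1}=1$.

However, $T(k-r-1,1)[y,z;x]=T(1,k-r-1)$. Thus $d_1=1$ makes $z$ the unique winner of $T(k-r-1,1)$, while $d_{k-r-1}=1$ makes $x$ its unique winner. This is a contradiction. The final statement follows by taking $r=1$ and $r=2$. ∎

Consequently, an anonymous and neutral rule that is weakly independent of $\alpha$-deletion clones must declare a tie in every two-candidate election whose absolute margin is at most $\min(\alpha n/2-1,\ n/3-2)$.

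### 4.3 Condorcet rules

For Condorcet rules we need neither anonymity nor neutrality.

**Theorem 4.4.** *For every Condorcet rule and every odd $n\ge3$, some $n$-voter profile with three or four candidates contains a violation by a pair with at most two swaps.*

*Proof.* Suppose not. Write $n=2k+1$, and fix four candidates. A *label* is a tuple $(L,i,j,M;p,q,r)$, where $L,\{i\},\{j\},M$ partition the voters, $|L|=k$, and $p,q,r$ are distinct candidates among the four. Its profile is
$$
L:\ pqr,\qquad i:\ qrp,\qquad j:\ rpq,\qquad M:\ rqp.
$$
In this profile $p$ beats $q$, $q$ beats $r$, and $r$ beats $p$. The pairs $\{p,q\}$ and $\{q,r\}$ have one swap each, so neither is a violation. Since two-candidate elections are not tied, $s(\cdot\,;r)$ and $s(\cdot\,;p)$ are both defined. Call the label *left* if $p$ is the unique winner, and *right* if $r$ is.

Choose a partition $H,\{i\},\{j\},G$ of the voters with $|H|=k$, a voter $h\in H$, and an ordering $(x,y,z,w)$ of the four candidates. Define
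$$
\begin{aligned}
\lambda_1&=(H,i,j,G;\,w,x,y), & \lambda_2&=(G\cup\{i\},j,h,H\setminus\{h\};\,x,y,w),\\
\mu_1&=(H,j,i,G;\,z,w,x),\qquad & \mu_2&=(G\cup\{i\},h,j,H\setminus\{h\};\,x,z,w).
\end{aligned}
$$
Consider the profiles $P$ of the form
$$
i:\ xzyw,\qquad j:\ ywxz,\qquad G:\ \{x,y\}\{z,w\},\qquad H:\ \{z,w\}\{x,y\}.
$$
Both $\{x,y\}$ and $\{z,w\}$ have two swaps. By ordering the braces $\{x,y\}$, we can make $P_{-z}$ the profile of either $\lambda_1$ or $\lambda_2$. Independently, by ordering the braces $\{z,w\}$, we can make $P_{-y}$ the profile of either $\mu_1$ or $\mu_2$.

In all four combinations, $x$ is the Condorcet winner of $P_{-w}$ and $z$ is the Condorcet winner of $P_{-x}$. Thus $s(P_{-w};z)=s(P_{-x};y)=0$. By Lemma 3.3, $f(P_{-z})=\{w\}$ or $f(P_{-y})=\{x\}$. As this holds in every combination, either the first two or the last two of the following statements are both true:
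$$
\lambda_1\text{ is left},\qquad \lambda_2\text{ is right},\qquad \mu_1\text{ is right},\qquad \mu_2\text{ is left}.
$$

Now choose the partition, $h$ and the ordering uniformly at random. Permutations of voters and candidates act transitively on labels, so each of the four labels is uniformly distributed. The expected number of true statements is therefore twice the proportion of labels that are left or right, which is at most $2$. Since at least two statements are always true, exactly two are always true, and every label is left or right. In particular, $\lambda_1$ is left if and only if $\lambda_2$ is right. So $\lambda_1$ and $\lambda_2$ are always of opposite kinds.

Finally, number the voters modulo $n$, and three of the candidates $c_0,c_1,c_2$ modulo $3$. Put
$$
\Lambda_t=\big(\{t+2,t+4,\dots,t+2k\},\ t,\ t+1,\ \{t+3,t+5,\dots,t+2k-1\};\ c_t,c_{t+1},c_{t+2}\big).
$$
Taking $\lambda_1=\Lambda_t$ and $h=t+2$ gives $\lambda_2=\Lambda_{t+1}$. The labels $\Lambda_t$ thus alternate between left and right. This is impossible, because $\Lambda_{3n}=\Lambda_0$ and $3n$ is odd. ∎

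The tolerances in Theorem 4.4 and in the majoritarian case of Theorem 4.3 are optimal up to constant factors. Below $1/n$, approximate clones are perfect clones, and Schulze's rule is an anonymous and neutral Condorcet rule that is independent of perfect clones (Schulze, 2011).

### 4.4 A rule without neutrality

Under the strong axiom, being majoritarian on pairs is already enough for an impossibility (Delemazure, 2026, Theorem 4.2). Under the weak axiom it is not, when $C$ is finite.

**Theorem 4.5.** *Let $C=\{c_1,\dots,c_m\}$ and $0<\varepsilon\le1/4$. There is an anonymous and resolute rule on the subsets of $C$ that is majoritarian on pairs and weakly independent of $(\varepsilon/m^2)$-deletion clones. Moreover, if more than $(1/2+\varepsilon)n$ voters rank a non-empty set $X$ above all other candidates, then the winner belongs to $X$.*

*Proof.* Put $\alpha=\varepsilon/m^2$. For $1\le j\le m$ and $3\le k\le m$, define
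$$
\tau(j,k)=\big((j-1)m+k\big)\alpha .
$$
Then $\alpha<\tau(j,k)\le\varepsilon$, and $\tau(i,k')<\tau(j,k)$ whenever $i<j$.

Let $P$ be a profile on $S\subseteq C$. For $u\in T\subseteq S$, let $\operatorname{top}(u,T)$ be the fraction of voters ranking $u$ first within $T$. Let $\operatorname{mid}(u,T)$ be the fraction ranking $u$ neither first nor last within $T$. If $|T|\ge3$, call $u$ *$j$-removable* from $T$ when
$$
\operatorname{mid}(u,T)\ge\tau(j,|T|)\qquad\text{and}\qquad \operatorname{top}(u,T)\le\tfrac12+\varepsilon-\tau(j,|T|).
$$
If $|T|=2$, only the loser of the majority vote is $j$-removable, with equal votes resolved by index. Call $c_j$ *viable* in $S$ if successive $j$-removals can reduce $S$ to $\{c_j\}$. The rule elects the viable candidate with the smallest index.

**A viable candidate exists.** Let $|T|=k\ge3$. If no candidate has $\operatorname{top}>1/2$, choose one whose value of $\operatorname{mid}$ is at least the average $(k-2)/k\ge1/3$. If some candidate has $\operatorname{top}>1/2$, each of its supporters puts $k-2$ of the other $k-1$ candidates in the middle. One of those candidates therefore has $\operatorname{mid}\ge\frac{k-2}{2(k-1)}\ge\frac14$.

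In both cases some candidate has $\operatorname{top}\le1/2$ and $\operatorname{mid}\ge1/4$, and so is $j$-removable for all $j$. Repeating this choice and ending with the majority vote produces a viable candidate.

The rule is anonymous, resolute and majoritarian on pairs by construction. For $X$ as in the statement, the last remaining member of $X$ has $\operatorname{top}>1/2+\varepsilon$ and cannot be removed.

**Weak independence.** The axiom is automatic for two candidates. Let $|S|\ge3$, let $x,y$ be $\alpha$-deletion clones, and let $c_j$ be the winner. Fix a sequence of $j$-removals ending in $\{c_j\}$. Say that $x$ is the first of $x,y$ to be removed, and that it is removed from $T$. We show that $c_j$ wins in $P_{-x}$, which gives both conditions of Definition 3.2.

First, $|T|\ge3$. Otherwise the preceding step removed some $u$ from $\{x,y,u\}$. This requires $\operatorname{mid}(u,\{x,y,u\})>\alpha$, so more than $\alpha n$ voters would separate $x$ and $y$.

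Second, $c_j$ is viable in $S\setminus\{x\}$. Consider a step before the removal of $x$, which removes $u\notin\{x,y\}$ from a set $T'$ with $|T'|\ge4$. For a voter who does not separate $x$ and $y$, deleting $x$ does not change whether $u$ is first or last. Thus $\operatorname{top}(u,\cdot)$ and $\operatorname{mid}(u,\cdot)$ each change by at most $\alpha$. Since $\tau(j,|T'|-1)=\tau(j,|T'|)-\alpha$, the candidate $u$ is $j$-removable from $T'\setminus\{x\}$. These steps lead from $S\setminus\{x\}$ to $T\setminus\{x\}$, and from there we follow the original sequence.

Third, no $c_i$ with $i<j$ is viable in $S\setminus\{x\}$. We have
$$
\operatorname{mid}(x,S)\ge\operatorname{mid}(x,T),\qquad \operatorname{top}(x,S)\le\operatorname{top}(x,T),\qquad \tau(i,|S|)<\tau(j,|T|).
$$
Hence $x$ is $i$-removable from $S$. If $c_i$ were viable in $S\setminus\{x\}$, it would also be viable in $S$, contrary to the choice of $j$. ∎

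This rule favours candidates with small indices even when no counts are equal. Its purpose is to show that neutrality is needed in Theorem 4.3. We do not claim that it is Pareto efficient or that it satisfies Tideman's original axiom.

## 5 Discussion and Further Remarks

If a sensible rule is one that is anonymous and neutral with rare ties, possibly followed by tie-breaking, then Delemazure's question has a negative answer, already with four candidates. The answer is also negative for all Condorcet rules, and for all anonymous and neutral rules that are majoritarian on pairs.

The constant $\delta$ in Theorem 4.1 comes from Ramsey's theorem and is very small, so the theorem is consistent with the low violation rates that Delemazure observed in real data. It would be useful to know the smallest achievable proportion of violations as a function of the tolerance. We also leave open whether the tolerance in Theorem 4.5 must decrease with $m$, and whether that theorem can be strengthened to include Pareto efficiency.
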